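\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Instance Optimality of Residual-Weighted Jacobi:\\
Euclidean Residuals and Adversarial Asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the relaxation method that picks component $k$ with probability proportional to $|r_k|^\ell$, where $r$ is the residual and $1<\ell<\infty$. Let the matrix be a symmetric diagonally dominant M-matrix with unit diagonal, and let the right-hand side be nonnegative. We prove that if any sequence of $m$ relaxations brings the $\ell$-norm of the residual down to $\varepsilon$, then the method reaches $O(\varepsilon)$ after $O(m)$ steps in expectation. The constants depend on $\ell$ alone. For arbitrary signs, the same holds against every sequence that succeeds for all sign patterns. In the Euclidean norm, $\ell=2$ is the only exponent with this property: uniform sampling and the Gauss--Southwell rule both lose an unbounded factor.

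For $\ell=2$ the guarantee survives lock-free execution with inconsistent reads and an adaptive adversarial scheduler, provided the selected residual entry is taken by an atomic exchange. A delay of $\tau$ adds $O(\tau\lambda_{\min}^{-1}\log(\|b\|_2/\varepsilon))$ iterations, and a term of this order is unavoidable as $\varepsilon\to0$. Full steps are used for every $\tau$, and nothing is assumed about the concentration of the residual.
\end{abstract}

\noindent\textbf{Keywords:} Asynchronous iterative methods, residual-weighted sampling, instance optimality, obstacle problem

\noindent\textbf{MSC Classification:} 65F10, 65Y05, 68W20, 68W40

\section{Introduction}
\label{sec:intro}

A relaxation method for $Ax=b$ repeats one operation: it picks an equation and changes the matching unknown so that the equation holds. All of the freedom lies in the order of the picks. Cyclic and uniformly random orders ignore the residual $r=b-Ax$, while the Gauss--Southwell rule always takes its largest entry. Between these lies the power-weighted family
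\[
\Pr(k=j)=\frac{|r_j|^\ell}{\sum_i|r_i|^\ell}.
\]

Coleman~\cite{coleman} studied this family as the basis of an asynchronous solver. That paper expresses the one-step gain of $\ell=2$ over uniform sampling through the inverse participation ratio (IPR) of the residual. It obtains improved multi-step and asynchronous bounds by assuming bounds on the IPR along the run. It also observes that re-reading the selected residual entry just before the update makes parallel runs much more stable. Three questions are left open there. What can be guaranteed over a whole run without an IPR assumption? How should $\ell$ be chosen? What can be proved for refreshed, inconsistent reads?

We address all three for diagonally dominant systems by comparing the sampler with the \emph{best} order. Let $\OPT_\ell(\varepsilon)$ be the least number of relaxations that bring $\|r\|_\ell$ down to $\varepsilon$, when the order is chosen with full knowledge of $A$, $b$ and $\varepsilon$. Take $A$ to be a symmetric diagonally dominant M-matrix with unit diagonal and $b\ge0$; other signs are covered in Section~\ref{sec:background}. We show that squared-residual sampling reaches $\|r\|_2\le K\varepsilon$ after at most
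\[
C\,\OPT_2(\varepsilon)
\]
steps in expectation, where $C$ and $K$ are absolute constants. When it is run by lock-free workers with delay $\tau$, it needs at most
\[
C\Big(\OPT_2(\varepsilon)+\frac{\tau}{\lambda_{\min}(A)}\ln\frac{\|b\|_2}{\varepsilon}\Big)
\]
iterations, whatever the scheduler does. Thus a rule with no memory and no tuning parameter competes with every order on every such system. Greedy selection does not have this property in the Euclidean norm.

The proof marks checkpoints along each coordinate axis, using the solutions of an obstacle problem. No order can pass more than a constant number of checkpoints per step on average. On the other hand, at every point most of $\sum_k|r_k|^\ell$ sits on components whose relaxation would pass a checkpoint. The sampler therefore passes them at nearly the highest possible speed.

In the order in which they appear, the results are:
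\begin{enumerate}
\item an explicit linear rate for every $\ell>1$ and every right-hand side, which on M-matrices matches the known Gauss--Southwell rate up to a factor depending on $\ell$ (Theorem~\ref{thm:rate});
\item instance optimality of the exponent $\ell$ in the $\ell$-norm (Theorem~\ref{thm:main}), and its failure for every other exponent (Proposition~\ref{prop:mismatch});
\item the asynchronous bound above (Theorem~\ref{thm:async}), with a lower bound for each of its two terms (Proposition~\ref{prop:lower}).
\end{enumerate}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} defines the benchmark. Sections~\ref{sec:sync} and~\ref{sec:async} contain the sequential and asynchronous analyses, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

For a positive definite matrix with unit diagonal, uniform sampling reduces the expected squared $A$-norm error by the factor $1-\lambda_{\min}/n$ per step~\cite{leventhal}. Gower et al.~\cite{gower} and Steinerberger~\cite{steinerberger} analyze residual-weighted rules and show that they retain such worst-case rates. Their gains, like the IPR gain of~\cite{coleman}, depend on how uneven the current residual is. Nutini et al.~\cite{nutini} give Gauss--Southwell a better rate, governed by strong convexity in the $1$-norm. Frommer and Szyld~\cite{frommer} treat randomized and greedy relaxation for generalized diagonally dominant matrices. These rates are not compared with the best order for a given right-hand side.

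Bounds that hold for every order have been proved for mass transport on graphs. Paterson et al.~\cite{paterson} and Florescu, Peres and R\'acz~\cite{florescu} determine how many topplings are needed to move a point mass out of a ball in $\mathbb Z^d$, and the latter also treat several other families of graphs. Their lower bounds use an energy inequality, combined in~\cite{florescu} with a preliminary smoothing by the divisible sandpile~\cite{levine}. Lemma~\ref{lem:speed} below can be seen as a version of that argument which works on every weighted graph and uses all smoothing levels at once. We know of no earlier instance-by-instance guarantee for the Euclidean residual, for a randomized rule, or under asynchrony.

Asynchronous relaxation goes back to Chazan and Miranker~\cite{chazan}. Rates for uniform sampling were proved by Avron, Druinsky and Gupta~\cite{avron}, and more recently by Carson and Ma~\cite{carson}, for schedules that are independent of the random choices. You et al.~\cite{you} analyze an asynchronous greedy method. For squared-residual sampling, the analysis in~\cite{coleman} covers all positive definite matrices. It assumes coherent snapshots and read times fixed in advance, and it allows full steps only for delays $O(\sqrt n)$. Related experiments for Kaczmarz's method appear in~\cite{colemanK}. The device of reading and resetting a residual entry in one operation is familiar from asynchronous graph solvers such as~\cite{maiter}.

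Several of our tools adapt known ideas. The obstacle problem we use is the divisible sandpile with a variable cap, and it also underlies $\ell_1$-regularized PageRank~\cite{fountoulakis}. Lemma~\ref{lem:maximal} follows Garsia's proof of Hopf's maximal inequality~\cite{garsia} and the usual passage to Doob's $L^p$ inequality; for a recent use of obstacle problems in maximal estimates see~\cite{spector}. The potential in Lemma~\ref{lem:speed} was suggested by the greedy inequality for submodular functions on continuous domains~\cite{bach}. The final counting argument resembles the bicriteria analysis of $D^2$-sampling for $k$-means~\cite{aggarwal}. Everything we need is proved below.

\section{Background}
\label{sec:background}

\subsection{Setup and Notation}

Inequalities, absolute values, minima and positive parts of vectors and matrices are taken entrywise. We write $e_k$ for the $k$th basis vector, $\one$ for the all-ones vector, and $z_S$ for the vector $z$ with its entries outside $S$ set to zero. Let $A\in\R^{n\times n}$ be symmetric with unit diagonal, and put
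\[
P=|A-I|,\qquad M=I-P,\qquad \alpha=\lambda_{\min}(M).
\]
We call $j$ a \emph{neighbor} of $k$ if $P_{kj}>0$.

\begin{assumption}
The comparison matrix $M$ is positive definite. A vector $v>0$ with $Pv\le v$ is fixed.
\end{assumption}

The assumption is in force throughout. It gives $\|P\|_2<1$, $0<\alpha\le1$ and $M^{-1}=\sum_{i\ge0}P^i\ge I$. A suitable $v$ always exists, for instance $v=M^{-1}\one$. After diagonal scaling, the assumption covers every symmetric H-matrix with positive diagonal. The main case is that of a diagonally dominant $A$, where we take $v=\one$. The three structured test problems of~\cite{coleman} belong to this case after scaling, and the two Laplacian problems also have $A=M$ and $b\ge0$.

For $1<\ell<\infty$ we write
\[
\ell'=\frac{\ell}{\ell-1},\qquad \|z\|_\ell=\Big(\sum_kv_k|z_k|^\ell\Big)^{1/\ell}.
\]
The \emph{$\ell$-sampler} starts from $x^{(0)}=0$. At step $t$ it forms $r^{(t)}=b-Ax^{(t)}$, draws $k$, and relaxes it:
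\begin{equation}
\label{eq:sampler}
\Pr(k=j)=\frac{v_j|r^{(t)}_j|^\ell}{\|r^{(t)}\|_\ell^\ell},\qquad x^{(t+1)}=x^{(t)}+r^{(t)}_ke_k .
\end{equation}
If the residual vanishes, the iterate stays fixed. For $v=\one$ the norm is the ordinary $\ell$-norm and~\eqref{eq:sampler} is the rule of~\cite{coleman}.

\subsection{The Best Relaxation Order}

Let $f=|b|$, $y^*=M^{-1}f$ and $\rho(y)=f-My$. A \emph{schedule} is a finite sequence of pairs $(k,\beta)$ with $0\le\beta\le1$. It acts on the comparison system $My=f$, starting from $y=0$, by
\[
y\leftarrow y+\beta\rho_k(y)\,e_k .
\]
These steps keep $\rho(y)\ge0$, so $y$ increases and stays below $y^*$. A full step ($\beta=1$) sets $y_k$ to $f_k+(Py)_k$, which is monotone in $y$. Hence replacing every $\beta$ by $1$ can only increase the final vector.

\begin{definition}
For $\varepsilon>0$, $\OPT_\ell(\varepsilon)$ is the least length of a schedule whose final vector satisfies $\|\rho(y)\|_\ell\le\varepsilon$.
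\end{definition}

If $A=M$ and $b\ge0$, this is the optimum for the given system. In general, applying a schedule to $Ax=b$ gives $|r|\le\rho(y)$, by induction. So $\OPT_\ell(\varepsilon)$ is the least length of a schedule that reaches the tolerance for every choice of signs in $b$ and in the off-diagonal entries of $A$.

\section{Residual-Weighted Sampling}
\label{sec:sync}

We begin with a rate that holds uniformly in the right-hand side.

\begin{theorem}[Explicit rate]
\label{thm:rate}
Let $v=\one$, $1<\ell<\infty$, $\Theta=\one^TM^{-1}\one$ and $\Lambda=\ell^2\Theta/(\ell^2-1)$. For every $b$, the $\ell$-sampler satisfies
\[
\sum_{t\ge0}\E\|r^{(t)}\|_\ell\le\Lambda\|b\|_\ell,\qquad
\E\|r^{(t)}\|_\ell\le\Lambda\Big(1-\frac1\Lambda\Big)^t\|b\|_\ell .
\]
\end{theorem}

\begin{proof}
Put $\theta=\ell/(\ell+1)\in(\frac12,1)$ and $N(z)=(\sum_kz_k^\theta)^{1/\theta}$ for $z\ge0$. The function $N$ is monotone, concave and homogeneous, and hence superadditive.

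Let $V_k^{(t)}$ be the sum of the absolute changes made to $x_k$ in the first $t$ steps. By induction $|r^{(t)}|\le f-MV^{(t)}$, so $V^{(t)}\le y^*$. Given the current residual $r$, the expected increment of $V$ has entries $|r_k|^{\ell+1}/\|r\|_\ell^\ell$, and $N$ takes the value $\|r\|_\ell$ on this vector. Jensen's inequality and superadditivity give
\[
\sum_{t\ge0}\E\|r^{(t)}\|_\ell\le N(y^*).
\]

To bound $N(y^*)$, let $z=(y^*)^\theta$ and $z'=(y^*)^{2\theta-1}$, with entrywise powers. For scalars $a,c\ge0$, Cauchy--Schwarz applied to $\int_c^a\theta s^{\theta-1}ds$ gives the Stroock--Varopoulos inequality
\[
(a^\theta-c^\theta)^2\le\frac{\theta^2}{2\theta-1}\,(a-c)(a^{2\theta-1}-c^{2\theta-1}).
\]
Here $\theta^2/(2\theta-1)=\Lambda/\Theta\ge1$. For any vectors $p,q$,
\[
p^TMq=\tfrac12\sum_{k,j}P_{kj}(p_k-p_j)(q_k-q_j)+\sum_k(M\one)_kp_kq_k,
\]
and $M\one\ge0$. Therefore $z^TMz\le(\Lambda/\Theta)\,z'^TMy^*$. Using Cauchy--Schwarz, and then H\"older with $(2\theta-1)\ell'=\theta$,
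\[
(\one^Tz)^2\le\Theta\,z^TMz\le\Lambda\,z'^Tf\le\Lambda\|b\|_\ell\,(\one^Tz)^{1/\ell'} .
\]
Since $2-1/\ell'=1/\theta$, this says $N(y^*)\le\Lambda\|b\|_\ell$, which proves the first claim.

Applied from step $t$ onward, the first claim shows that $S_t=\sum_{i\ge t}\E\|r^{(i)}\|_\ell$ satisfies $S_t\le\Lambda(S_t-S_{t+1})$. The second claim follows.
\end{proof}

Always $\Theta\le n/\alpha$. If $A=M$, then $1/\Theta=\min_z z^TAz/\|z\|_1^2$ is the constant of Nutini et al.~\cite{nutini}, whose Gauss--Southwell bound reduces the $A$-norm error by $(1-1/\Theta)^{1/2}$ per step. For $\ell=2$, Theorem~\ref{thm:rate} gives the asymptotic factor $1-3/(4\Theta)$, which is smaller.

\subsection{Instance Optimality}

Theorem~\ref{thm:rate} takes no account of the particular right-hand side or tolerance. The next theorem does.

\begin{theorem}[Instance optimality]
\label{thm:main}
Let $1<\ell<\infty$ and $\varepsilon>0$. Let $T$ be the first step at which the $\ell$-sampler has $\|r^{(T)}\|_\ell\le500\,\ell'\varepsilon$. Then
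\[
\E\,T\le500\,\ell'^{\,2}\;\OPT_\ell(\varepsilon).
\]
\end{theorem}

The proof occupies the next four subsections. The first three apply to an arbitrary vector $f\ge0$, and we will use them with two different choices of $f$. We abbreviate $\|\cdot\|_\ell$ to $\|\cdot\|$.

\subsection{Levels and Stages}

For $\mu\in\R$, let $w(\mu)$ be the unique fixed point of the contraction
\[
w\mapsto(f-\mu\one+Pw)^+ .
\]
For $\mu\ge0$, this is the limit obtained by relaxing only the part of each residual entry that exceeds $\mu$. Iterating the map from $0$ shows that each $w_k$ is a nonincreasing convex, hence continuous, function of $\mu$. Also $w(0)=y^*$. Put
\[
g_k(\mu)=f_k+(Pw(\mu))_k,\qquad\text{so that}\qquad w_k(\mu)=(g_k(\mu)-\mu)^+ .
\]
For $0\le z\le y_k^*$, define the \emph{level} $h_k(z)\ge0$ as the solution $h$ of $g_k(h)-h=z$. The function $h_k$ is continuous and strictly decreasing, it vanishes only at $y_k^*$, and
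\begin{equation}
\label{eq:level}
w_k(\mu)>z\iff\mu<h_k(z).
\end{equation}

We divide the $k$th axis into \emph{stages} $(z_{k,i},z_{k,i+1}]$, each as long as the level at its left end:
\begin{equation}
\label{eq:stages}
z_{k,0}=0,\qquad \mu_{k,i}=h_k(z_{k,i}),\qquad z_{k,i+1}=z_{k,i}+\mu_{k,i}=g_k(\mu_{k,i}).
\end{equation}
If $y_k^*=0$ there are no stages. If $y_k^*>0$ and $k$ has no neighbor, there is the single stage $(0,f_k]$. We call all other components \emph{regular}. The neighbors of a regular component are regular.

Let $k$ be regular, and drop it from the subscripts. For $\mu>0$, each neighbor $j$ has $w_j(\mu)\le(y_j^*-\mu)^+<y_j^*$, so $g(\mu)<y^*_k$. The numbers $\mu_i$ are therefore positive and strictly decreasing. They are summable, so they tend to zero and $z_i\uparrow y_k^*$.

Put $\sigma_i=\mu_{i+1}/\mu_i\in(0,1)$. By~\eqref{eq:stages}, $g(\mu_{i+1})-g(\mu_i)=\mu_{i+1}$. So the chord of $g$ over $[\mu_{i+1},\mu_i]$ has slope $-\sigma_i/(1-\sigma_i)$. Since $g$ is convex, $\sigma_i$ is nondecreasing in $i$, and
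\begin{equation}
\label{eq:convex}
\mu_i\mu_{i+2}\ge\mu_{i+1}^2,\qquad
g(\mu_i)-g(\mu)\le\frac{\sigma_i}{1-\sigma_i}\,(\mu-\mu_i)\quad\text{for }\mu\ge\mu_i .
\end{equation}

\subsection{A Speed Limit for Every Schedule}

Let $n_k(y)$ be the number of stages of component $k$ whose left end is smaller than $y_k$. No stage is longer than $h_k(0)$, so
\begin{equation}
\label{eq:displacement}
y_k\le n_k(y)\,h_k(0).
\end{equation}

\begin{lemma}[Speed limit]
\label{lem:speed}
If $y$ is produced by a schedule of length $m$, then $\sum_kn_k(y)\le6m$.
\end{lemma}

\begin{proof}
By monotonicity we may assume that all steps are full. For regular $k$ we then have $y_k<y_k^*$ at all times, since a step at $k$ leaves $y_k^*-y_k=(P(y^*-y))_k>0$.

\smallskip\noindent\emph{Step 1: The potential.} With the sum taken over regular $k$ and $j$, define
\[
\Phi(y)=\sum_{k,j}P_{kj}\int_0^{y_k}\frac{\big(w_j(h_k(z))-y_j\big)^+}{h_k(z)^2}\,dz .
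\]
This is finite and nonnegative, and $\Phi(0)=0$. It measures how far components have run ahead of their neighbors, relative to the curve $w(\cdot)$.

Consider a step that raises a regular component $y_k$ from $a$ to $a'=f_k+(Py)_k$. As a function of $y_k=z$, the potential is absolutely continuous. Write $\mu=h_k(z)$. By~\eqref{eq:level}, for $0<z'<y_j$ the conditions $w_k(h_j(z'))>z$, $h_j(z')<\mu$ and $z'>w_j(\mu)$ are equivalent. Since $P$ is symmetric with zero diagonal, for almost every $z$,
\[
\frac{\partial\Phi}{\partial y_k}=\sum_jP_{kj}\left[\frac{(w_j(\mu)-y_j)^+}{\mu^2}-\int_{\min(w_j(\mu),\,y_j)}^{y_j}\frac{dz'}{h_j(z')^2}\right].
\]

\smallskip\noindent\emph{Step 2: A family of bounds on the derivative.} Let $0<\nu\le\mu$, so that $w_j(\nu)\ge w_j(\mu)$. We claim that the bracket is at most $(w_j(\nu)-y_j)/\nu^2$. If $y_j\le w_j(\nu)$, this holds already for its first term. If $y_j>w_j(\nu)$, the first term vanishes and $h_j<\nu$ on $(w_j(\nu),y_j)$, which again gives the claim. Summing over $j$,
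\begin{equation}
\label{eq:derivative}
\frac{\partial\Phi}{\partial y_k}\le\frac{g_k(\nu)-a'}{\nu^2}\qquad\text{for every }0<\nu\le h_k(z).
\end{equation}

\smallskip\noindent\emph{Step 3: One relaxation.} First take $\nu=h_k(z)$, and write $h'=h_k(a')>0$. Then $\nu\ge h'$, and the numerator in~\eqref{eq:derivative} equals $z+\nu-a'$. It is at most $g_k(h')-a'=h'$, and it is positive only if $\nu>a'-z$. Hence
\[
\frac{\partial\Phi}{\partial y_k}\le\frac{h'}{\max(h',\,a'-z)^2}.
\]
The right side is positive, and its integral over $z\le a'$ equals $2$.

Next let $i_0$ and $i_1$ be the largest indices with $z_{i_0}\le a$ and $z_{i_1}\le a'$. For $i_0+1\le i\le i_1-3$, stage $i$ lies inside $[a,a']$, and on it we may take $\nu=\mu_{i+1}$. Then
\[
g_k(\nu)-a'\le z_{i+2}-z_{i+3}=-\mu_{i+2}.
\]
By~\eqref{eq:convex}, the integral of the derivative over this stage is at most $-\mu_i\mu_{i+2}/\mu_{i+1}^2\le-1$. Using the first bound on the rest of $[a,a']$, the step changes $\Phi$ by at most
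\[
2-\max(0,\,i_1-i_0-3)\le5-(i_1-i_0).
\]

\smallskip\noindent\emph{Step 4: Summation.} The number $i_1-i_0$ counts the stages completed by the step. A step at a non-regular component leaves $\Phi$ unchanged and completes at most one stage, so it obeys the same bound. As $\Phi\ge0$ and $\Phi(0)=0$, at most $5m$ stages are completed in total. At most $m$ components are positive, and each has at most one stage that has been entered but not completed.
\end{proof}

\subsection{Checkpoints}

We now show that the residual is large compared with the levels. For $0\le y\le y^*$, define
\[
D_k(\mu)=\big(P\,(w(\mu)-y)^+\big)_k,\qquad I_k=\int_{h_k(y_k)}^\infty D_k(\mu)\,\mu^{\ell-2}\,d\mu .
\]

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
Let $0\le y\le y^*$, and let $s\ge0$ satisfy $s\ge\rho(y)$. Then the vector $h=(h_k(y_k))_k$ satisfies
\[
\|h\|\le\ell'\|s\|,\qquad \sum_kv_kI_k\le\frac{\|s\|^\ell}{\ell(\ell-1)} .
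\]
\end{lemma}

\begin{proof}
Fix $\mu>0$ and put $q=(w(\mu)-y)^+$. By~\eqref{eq:level}, $q$ is supported on $U=\{k:h_k>\mu\}$. For $k\in U$,
\[
q_k=\rho_k(y)-\mu+\big(P(w(\mu)-y)\big)_k\le s_k-\mu+(Pq)_k .
\]
Multiply by $v_k$ and sum over $U$. Since $v^Tq\ge v^TPq$, we obtain
\[
\mu\sum_{k\in U}v_k+\sum_{k\notin U}v_kD_k(\mu)\le\sum_{k\in U}v_ks_k .
\]
Integrate against $\mu^{\ell-2}d\mu$ and apply H\"older's inequality:
\[
\frac{\|h\|^\ell}{\ell}+\sum_kv_kI_k\le\frac1{\ell-1}\sum_kv_ks_kh_k^{\ell-1}\le\frac{\|s\|\,\|h\|^{\ell-1}}{\ell-1}.
\]
The first claim follows at once. The second follows from Young's inequality,
$\|s\|\,\|h\|^{\ell-1}\le\|s\|^\ell/\ell+(\ell-1)\|h\|^\ell/\ell$.
\end{proof}

Set
\[
c=\frac1{24\ell'},\qquad J=\lceil24\ell'(1+\ell')\rceil\le49\,\ell'^{\,2}.
\]
We place \emph{checkpoints} in every stage. The single stage of a component without neighbors gets the one checkpoint $f_k$. For stage $i$ of a regular component, put $X=\sigma_i^{-1/\ell'}\ge1$ and
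\begin{equation}
\label{eq:checkpoints}
t_0=0,\qquad t_{j+1}=t_j+c\,(\mu_{i+1}+Xt_j).
\end{equation}
Its checkpoints are the points $z_{i+1}-t_j$ with $t_j<\mu_i$.

Each stage has at most $J$ checkpoints. Indeed, the recursion gives $t_j=\mu_iX^{-1-\ell'}((1+cX)^j-1)$, so $t_j<\mu_i$ means $(1+cX)^j<1+X^{1+\ell'}$. By Bernoulli's inequality,
\[
(1+cX)^{(1+\ell')/c}\ge(1+X)^{1+\ell'}\ge1+X^{1+\ell'},
\]
so this forces $j<(1+\ell')/c$.

\begin{lemma}[Most of the residual passes a checkpoint]
\label{lem:progress}
Let $y$ and $s$ be as in Lemma~\ref{lem:maximal}. Let $B$ be the set of $k$ such that $y_k<y_k^*$ and $(y_k,y_k+s_k]$ contains no checkpoint of component $k$. Then $\|s_B\|\le\|s\|/8$.
\end{lemma}

\begin{proof}
If $k$ has no neighbor, then $y_k+s_k\ge f_k$, so $k\notin B$. Thus every $k\in B$ is regular. Fix such a $k$, choose $i$ with $z_i\le y_k<z_{i+1}$, and write $h_k=h_k(y_k)$, $\sigma=\sigma_i$ and
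\[
d=z_{i+1}-y_k,\qquad d'=d-s_k .
\]
Then $0<d'\le d\le\mu_i$, because $z_{i+1}$ is a checkpoint. Also $\mu_{i+1}\le h_k\le\mu_i$. This gives $y_k+h_k=g_k(h_k)\ge g_k(\mu_i)=z_{i+1}$, that is, $d\le h_k$.

No $t_j$ lies in $[d',d)$. So the last $t_j$ below $d'$ has $t_{j+1}\ge d$, and~\eqref{eq:checkpoints} yields
\begin{equation}
\label{eq:small-step}
s_k\le t_{j+1}-t_j\le c\,(h_k+\xi_k),\qquad\text{where }\xi_k=\sigma^{-1/\ell'}d' .
\end{equation}

It remains to bound $\xi_k$. For every $\mu$,
\[
D_k(\mu)\ge g_k(\mu)-y_k-\rho_k(y)\ge g_k(\mu)-y_k-s_k=d'-\big(g_k(\mu_i)-g_k(\mu)\big).
\]
Let $L=d'/(2\sigma)$. We claim that $D_k(\mu)\ge d'/2$ for $\mu\le L$. This is clear if $\mu\le\mu_i$. If $\mu_i<\mu\le L$, then~\eqref{eq:convex} and $\mu_i\ge d'/2$ give
\[
g_k(\mu_i)-g_k(\mu)\le\frac{\sigma}{1-\sigma}\Big(\frac{d'}{2\sigma}-\frac{d'}2\Big)=\frac{d'}2 .
\]
Consequently $(\ell-1)I_k\ge\frac{d'}2(L^{\ell-1}-h_k^{\ell-1})$, which holds trivially when $L\le h_k$. Since $d'\le h_k$,
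\[
2^{1-\ell}\xi_k^\ell=d'L^{\ell-1}\le2(\ell-1)I_k+h_k^\ell .
\]
Summing over $B$ with weights $v_k$ and using Lemma~\ref{lem:maximal},
\[
\|\xi_B\|^\ell\le2^{\ell-1}\big(2/\ell+\ell'^{\,\ell}\big)\|s\|^\ell\le(2\ell')^\ell\|s\|^\ell,
\]
where we used $\ell'^{\,\ell}\ge e>2/\ell$. Now~\eqref{eq:small-step} gives $\|s_B\|\le3c\ell'\|s\|=\|s\|/8$.
\end{proof}

\subsection{Comparison with the Best Schedule}

Return to $f=|b|$. Fix an optimal schedule, of length $m=\OPT_\ell(\varepsilon)$. Let $\bar y$ be its final vector and $\bar\rho=\rho(\bar y)\ge0$. Let $\bar h_k$ be the initial level $h_k(0)$ computed for the right-hand side $\bar\rho$ in place of $f$. Lemma~\ref{lem:maximal}, applied with $y=0$ and $s=\bar\rho$, gives
\begin{equation}
\label{eq:barh}
\|\bar h\|\le\ell'\varepsilon .
\end{equation}

The sampler may overshoot $\bar y$ in some components while lagging in others, so we need to measure progress on both sides of $\bar y$. The \emph{marks} of component $k$ are of two kinds:
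\begin{itemize}
\item \emph{lower marks}: the checkpoints in $(0,\bar y_k)$, together with $\bar y_k$ if $\bar y_k>0$;
\item \emph{upper marks}: the points $\bar y_k+54\,i\,\bar h_k$ for $i=1,2,\dots$, if $\bar h_k>0$.
\end{itemize}
A vector $y$ has \emph{passed} a mark of component $k$ if the mark is at most $y_k$.

The following framework handles both signs and asynchrony. A vector $R\ge0$ starts at $f$ and changes by operations of two types. A \emph{transfer} at $k$ replaces $R$ by $R-aMe_k$, for an amount $0\le a\le R_k$. A \emph{reduction} replaces $R$ by any smaller nonnegative vector.

We attach two vectors to this process. The vector $u$ starts at $\bar y$ and makes the full step $u_k\leftarrow f_k+(Pu)_k$ at every transfer at $k$. Thus $\bar y\le u\le y^*$. The \emph{shadow} is the largest vector $y$ with
\begin{equation}
\label{eq:shadow}
y\le u,\qquad\rho(y)\ge R .
\end{equation}

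\begin{lemma}[Tracking]
\label{lem:tracking}
The shadow exists, starts at $0$, and has the following properties.
\begin{enumerate}
\item[(i)] It never decreases, and a transfer of amount $a$ at $k$ raises $y_k$ by at least $a$. The equality $\rho_k(y)=R_k$ holds whenever $y_k<\bar y_k$, and also immediately after a transfer at $k$.
\item[(ii)] After $t$ transfers, it has passed at most $6Jm+t/9$ marks.
\item[(iii)] Call $k$ \emph{stalled} if $(y_k,y_k+R_k]$ contains no mark of $k$. If $\|R\|\ge500\,\ell'\varepsilon$, then the set $S$ of stalled components satisfies $\|R_S\|\le\|R\|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions~\eqref{eq:shadow} read $y\le\min(u,\,f-R+Py)$, and the right side is monotone in $y$. So if there are solutions, their supremum is a solution. Initially the conditions force $My\le0$, and the largest solution is $0$.

\emph{(i)} A reduction keeps the current shadow feasible. After a transfer, $y+ae_k$ is feasible: its residual is $\rho(y)-aMe_k\ge R-aMe_k$, and
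\[
y_k+a\le y_k+\rho_k(y)=f_k+(Py)_k\le f_k+(Pu)_k .
\]
This proves existence and monotonicity. If $y_k<u_k$ and $\rho_k(y)>R_k$, then $y_k$ could be raised, contrary to maximality. So $\rho_k(y)=R_k$ whenever $y_k<u_k$, and in particular when $y_k<\bar y_k$. If $y_k=u_k$ immediately after a transfer at $k$, then $\rho_k(y)\le\rho_k(u)=0\le R_k$, and equality holds again.

\emph{(ii)} By Lemma~\ref{lem:speed}, at most $6m$ stages meet the intervals $(0,\bar y_k]$. Each holds at most $J$ lower marks, since $\bar y_k$ takes the place of the right end of its stage.

The vector $u-\bar y$ is produced by a schedule of length $t$ for the right-hand side $\bar\rho$. By Lemma~\ref{lem:speed} and~\eqref{eq:displacement}, $u_k-\bar y_k\le\bar n_k\bar h_k$ with $\sum_k\bar n_k\le6t$. As $y\le u$, at most $6t/54$ upper marks have been passed.

\emph{(iii)} Let $Y=\{k:y_k<\bar y_k\}$, $y'=\min(y,\bar y)$ and $s=R_Y+\bar\rho_{Y^c}$. For $k\in Y$ we have $\rho_k(y')\le\rho_k(y)=R_k$. For $k\notin Y$ we have $\rho_k(y')\le\bar\rho_k$. So $s\ge\rho(y')$. A stalled $k\in Y$ has $y_k+R_k<\bar y_k$, and hence belongs to the set $B$ of Lemma~\ref{lem:progress} for $y'$ and $s$. Therefore
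\[
\|R_{S\cap Y}\|\le(\|R\|+\varepsilon)/8 .
\]

A stalled $k\notin Y$ has $R_k\le54\bar h_k$. If $\bar h_k>0$, this follows from the spacing of the upper marks. If $\bar h_k=0$, then $(M^{-1}\bar\rho)_k=0$, so $\bar y_k=y_k^*$. In that case $y_k+R_k\le f_k+(Py)_k\le y_k^*\le y_k$, so $R_k=0$.

By~\eqref{eq:barh}, we conclude that $\|R_S\|\le\|R\|/8+(1/8+54\ell')\varepsilon\le\|R\|/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R=|r^{(t)}|$. Relaxing component $k$ acts on $R$ as a transfer of the full amount $R_k$, followed by a reduction that accounts for cancellation. If $k$ is not stalled, the shadow passes a new mark, by Lemma~\ref{lem:tracking}(i). For $t<T$, part (iii) shows that this happens with conditional probability at least $1-4^{-\ell}\ge3/4$. Part (ii) then gives, for every integer $t$,
\[
\tfrac34\,\E\min(T,t)\le6Jm+\tfrac19\,\E\min(T,t).
\]
Letting $t\to\infty$ gives $\E\,T\le\frac{216}{23}Jm\le500\,\ell'^{\,2}m$.
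\end{proof}

\subsection{The Exponent Must Match the Norm}

In the next statement $v=\one$. The exponent $\ell=0$ means uniform sampling among the nonzero residual entries, and $\ell=\infty$ means the Gauss--Southwell rule.

\begin{proposition}
\label{prop:mismatch}
Let $1<p<\infty$ and $\ell\in[0,\infty]$ with $\ell\ne p$. For all constants $C,K\ge1$, there are a diagonally dominant $A=M$, a vector $b\ge0$ and $\varepsilon>0$ for which the rule with exponent $\ell$ needs more than $C\,\OPT_p(\varepsilon)$ steps in expectation to reach $\|r\|_p\le K\varepsilon$.
\end{proposition}

\begin{proof}
Choose $s$ strictly between $\ell$ and $p$, put $a=N^{-1/s}$, and let $N\to\infty$.

Suppose $\ell<p$. Take $A=I$ and $b=(1,a,\dots,a)$, with $N$ entries equal to $a$. Let $\varepsilon=N^{1/p}a$, which tends to $0$. Then $\OPT_p(\varepsilon)=1$. Once $K\varepsilon<1$, the sampler must relax the first component. In each of the first $N/2$ steps, it does so with probability at most $2/(Na^\ell)$, which tends to $0$.

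Suppose $\ell>p$. Take $N$ uncoupled components with right-hand side $a$, and a $2\times2$ block with off-diagonal entry $-\zeta$ and right-hand side $(1,0)$. Choose $\zeta\in(0,1)$ with $\zeta^{2CN}\ge1/2$. For $\varepsilon=1$ we have $\OPT_p(\varepsilon)\le N$. The sampler must relax all but $K^pa^{-p}=o(N)$ of the uncoupled components. During the first $2CN$ steps, the block always has a residual entry of size at least $1/2$. So each of these steps picks an uncoupled component with probability at most $2^\ell Na^\ell\to0$, or with probability zero if $\ell=\infty$. By Markov's inequality, $2CN$ steps are insufficient with probability tending to one.
\end{proof}

\begin{remark}[Signs]
The benchmark cannot be allowed to exploit cancellation. For a $2\times2$ matrix with off-diagonal entry $-\frac12$ and $b=(1,-\frac12)$, relaxing the first component solves the system exactly. With positive probability the sampler starts with the second, and then its residual never vanishes.
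\end{remark}

\section{Asynchronous Power-Weighted Jacobi}
\label{sec:async}

In this section $\ell=2$ and $v=\one$, so $\|\cdot\|$ is the Euclidean norm. Any number of workers run Algorithm~\ref{alg:async} on shared vectors $x$ and $r$, initialized to $0$ and $b$.

\begin{algorithm}[ht]
\caption{One iteration of a worker}
\label{alg:async}
\begin{algorithmic}[1]
\State Read the entries of $r$ one at a time, in any order, obtaining $\tilde r$.
\State Draw $k$ with $\Pr(k=j)=\tilde r_j^2/\|\tilde r\|^2$ (arbitrarily if $\tilde r=0$).
\State In one atomic exchange, set $\delta\gets r_k$ and $r_k\gets0$.
\State Add $\delta$ to $x_k$, and add $-A_{ik}\delta$ to $r_i$ for each neighbor $i$ of $k$, each addition being atomic.
\end{algorithmic}
\end{algorithm}

This is the refreshed-read algorithm of~\cite{coleman} with one change: the second read of $r_k$ and the subtraction from $r_k$ are a single operation. The change matters. Without it, a scheduler can place all the second reads before all the writes, which reproduces the pile-on described in~\cite{coleman}. For $A=I$ and $b=e_1$, a round of $\tau$ workers would then multiply the residual by $1-\tau$.

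An execution is a sequence of individual reads, draws, exchanges and additions. The scheduler chooses the next operation with knowledge of the entire past, including all earlier draws. Iterations are numbered $1,2,\dots$ in the order of their draws, and we analyze the execution as if it never stopped.

\begin{assumption}[Bounded delay]
There is an integer $\tau\ge1$ such that, whenever $j\ge i+\tau$, iteration $i$ finishes before iteration $j$ begins.
\end{assumption}

By the \emph{current iterate} $x$ we mean the sum of all exchanged updates $\delta e_k$. This is the value of the shared vector once the pending additions have been performed.

Two obstacles are new. The vector $\tilde r$ may differ greatly from every residual that ever existed, and many workers may draw the same component. We show that either event forces a large drop in an energy, so neither can happen often.

\subsection{Staleness Forces Progress}

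Let $R_k$ be $|r_k|$ plus the sum of the absolute values of all pending additions to $r_k$. Then $|b-Ax|\le R$. An exchange at $k$ is a transfer of amount $|\delta|$, and an addition to $r_k$ is a reduction of $R_k$ alone. Lemma~\ref{lem:tracking} therefore applies to $R$.

Define the energy $E=R^TM^{-1}R$. An exchange or addition at $k$ lowers no entry of $R$ other than $R_k$, and it does not increase any entry of $M^{-1}R$. If it changes $R_k$ to $R_k'$, then
\begin{equation}
\label{eq:energy}
E\ \text{falls by at least}\ R_k^2-R_k'^2 .
\end{equation}
For a transfer of amount $a$, the drop is exactly $2aR_k-a^2$. For a reduction, \eqref{eq:energy} follows from $M^{-1}\ge I$.

Group the iterations into \emph{blocks}, block $p\ge1$ consisting of iterations $(p-1)\tau+1,\dots,p\tau$. Let $s_p$ be the moment just after draw number $p\tau$, with $s_0$ and $s_{-1}$ the start of the execution. The \emph{window} of block $p$ runs from $s_{p-2}$ to $s_{p+1}$. Each operation lies in at most three windows.

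Call an addition \emph{old} if it is pending at the start of the window. By the delay bound, every iteration of the block lies inside the window and begins after all old additions have been performed.

\begin{lemma}[Window lemma]
\label{lem:window}
Fix a block. Let $R^0$ and $y^0$ be the values of $R$ and the shadow at the start of its window, and let $\Delta$ be the drop of $E$ during the window.
\begin{enumerate}
\item[(i)] Every view $\tilde r$ used in the block satisfies $\big\||\tilde r|-R^0\big\|\le(1+\sqrt2)\sqrt\Delta$.
\item[(ii)] The set $Z$ of components drawn in the block satisfies $\|R^0_Z\|^2\le\Delta$.
\item[(iii)] At the end of the window, $y_k\ge y_k^0+R_k^0$ for every $k\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R^1$ be the value of $R$ at the end of the window. Let $\Delta_k$ be the sum of all decreases of $R_k^2$ during the window. By~\eqref{eq:energy}, $\sum_k\Delta_k\le\Delta$.

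Put $z=R^0-R^1$. Since $M^{-1}z\ge0$ and $R^1\ge0$,
\[
z^TM^{-1}z=\Delta-2(R^1)^TM^{-1}z\le\Delta .
\]
As $\lambda_{\max}(M)\le2$, this gives $\|R^0-R^1\|\le\sqrt{2\Delta}$. Moreover, at every moment of the window,
\begin{equation}
\label{eq:upper}
r_k^2\le R_k^2\le(R^1_k)^2+\Delta_k .
\end{equation}

For a bound in the other direction, let $O_k$ be $|r_k|$ plus the absolute values of the old additions to $r_k$ that are still pending. Then $O_k\le R_k$, with equality at the start of the window. An exchange at $k$, or an old addition to $r_k$, changes $O_k$ and $R_k$ by the same amount. Any other addition to $r_k$ lowers $R_k$ by at least as much as it lowers $O_k$. Hence every decrease of $O_k^2$ is at most the simultaneous decrease of $R_k^2$. Once the old additions have been performed, we therefore have
\begin{equation}
\label{eq:lower}
r_k^2=O_k^2\ge(R_k^0)^2-\Delta_k .
\end{equation}

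Inequalities~\eqref{eq:upper} and~\eqref{eq:lower} give $\big||\tilde r_k|-R^0_k\big|\le|R^1_k-R^0_k|+\sqrt{\Delta_k}$, which proves (i).

Now let $k\in Z$, and consider the moment just after an iteration of the block has performed its exchange at $k$. Then $r_k=0$, so~\eqref{eq:lower} gives $(R_k^0)^2\le\Delta_k$. This proves (ii).

At the same moment, $R_k$ consists only of additions created during the window. By Lemma~\ref{lem:tracking}(i), this implies $R_k\le(P(y-y^0))_k$, and we also have $\rho_k(y)=R_k$. Therefore
\[
y_k=f_k+(Py)_k-R_k\ge f_k+(Py^0)_k=y^0_k+\rho_k(y^0)\ge y_k^0+R_k^0 .
\]
Since the shadow never decreases, (iii) follows.
\end{proof}

\subsection{Convergence Theorem}

\begin{theorem}[Asynchronous instance optimality]
\label{thm:async}
Let $A$ be diagonally dominant and $0<\varepsilon\le\|b\|_2$. Let $T$ be the number of draws that Algorithm~\ref{alg:async} makes before the current iterate first satisfies $\|b-Ax\|_2\le1000\,\varepsilon$. For every $\tau\ge1$ and every scheduler with delay $\tau$,
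\[
\E\,T\le8000\left(\OPT_2(\varepsilon)+\frac\tau\alpha\,\ln\frac{\|b\|_2}{\varepsilon}\right).
\]
\end{theorem}

\begin{proof}
Put $K=1000$ and $m=\OPT_2(\varepsilon)$, and note that $J=144$. We may assume $\|b\|>K\varepsilon$. Let $Q+1$ be the first block whose window starts with $\|R\|\le K\varepsilon$, with $Q=\infty$ if there is none. Call blocks $1,\dots,Q$ \emph{active}. Whether a block is active is known before its first draw, and $T\le(Q-1)\tau$.

\smallskip\noindent\emph{Step 1: Few blocks dissipate much energy.} Call an active block \emph{dissipative} if $\Delta\ge\|R^0\|^2/400$. Let $E^0$ be the energy at the start of its window. Since $\|R^0\|^2\ge\alpha E^0$, such a block has
\[
\Delta\ge\max(\alpha E^0,\,K^2\varepsilon^2)/400 .
\]
Consider the blocks in one residue class modulo $3$, whose windows do not overlap. The energy starts at no more than $\|b\|^2/\alpha$ and never increases. So at most $1+(800/\alpha)\ln(\|b\|/(K\varepsilon))$ dissipative blocks of the class have $E^0>K^2\varepsilon^2/\alpha$. At most $400/\alpha$ have smaller $E^0$. Adding the three classes, every execution has at most
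\[
N=\frac{2400}{\alpha}\ln\frac{\|b\|}{\varepsilon}
\]
dissipative blocks.

\smallskip\noindent\emph{Step 2: Clean iterations.} For an iteration in an active block, let $Z'$ be the set of components drawn earlier in that block. Call the iteration \emph{clean} if
\[
\big\||\tilde r|-R^0\big\|\le\|R^0\|/8\qquad\text{and}\qquad\|R^0_{Z'}\|\le\|R^0\|/8 .
\]
This property is determined before the iteration draws. By Lemma~\ref{lem:window}(i) and (ii), and because $64(1+\sqrt2)^2<400$, an active block with an unclean iteration is dissipative. So there are at most $\tau N$ unclean iterations in the active blocks.

\smallskip\noindent\emph{Step 3: Clean iterations usually succeed.} Let $S$ be the set of components that are stalled at the start of the window. Say that an iteration \emph{succeeds} if it draws a component outside $S\cup Z'$. For a clean iteration, Lemma~\ref{lem:tracking}(iii) gives
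\[
\|\tilde r_{S\cup Z'}\|\le\big(\tfrac14+\tfrac18+\tfrac18\big)\|R^0\|,\qquad\|\tilde r\|\ge\tfrac78\|R^0\| .
\]
It therefore succeeds with conditional probability at least $1-(4/7)^2>2/3$.

\smallskip\noindent\emph{Step 4: Counting marks.} The successful iterations of one block draw distinct components. By Lemma~\ref{lem:window}(iii), the shadow passes a new mark in each of these components during the window. A given mark is passed during at most three windows.

Let $Q_t=\min(Q,t)$. At most $(Q_t+1)\tau$ exchanges occur before the end of the window of block $Q_t$. Lemma~\ref{lem:tracking}(ii) and Steps 2 and 3 now give
\[
\tfrac23\,\tau\,(\E\,Q_t-N)\le3\Big(6Jm+\tfrac19\,\tau\,(\E\,Q_t+1)\Big).
\]
Rearranging, $\tau(\E\,Q_t-1)\le54Jm+2\tau N$. Letting $t\to\infty$,
\[
\E\,T\le7776\,m+4800\,\frac\tau\alpha\ln\frac{\|b\|}{\varepsilon}.\qedhere
\]
\end{proof}

Neither term can be avoided by choosing components differently.

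\begin{proposition}[Lower bounds]
\label{prop:lower}
Let $A=M$, $b\ge0$ and $\alpha\le1/2$, and let $\phi\ge0$ be a unit eigenvector of $A$ for $\alpha$. Replace line 2 of Algorithm~\ref{alg:async} by an arbitrary selection rule. Every execution makes at least $\OPT_2(\varepsilon)$ draws before $\|b-Ax\|_2\le\varepsilon$. With $\tau$ workers, there is a scheduler of delay $\tau$ under which it also makes at least
\[
\frac{\tau}{2\alpha}\ln\frac{\phi^Tb}{\varepsilon}
\]
draws.
\end{proposition}

\begin{proof}
Each exchange takes an amount between $0$ and $(b-Ax)_k$. The exchanges therefore form a schedule, which proves the first claim.

For the second, run the workers in rounds. In each round all workers read and draw, then all exchange, and then all add. The total change $q$ of $x$ in a round satisfies $0\le q\le r$, where $r$ is the residual at the start of the round. So $\phi^T(b-Ax)$ falls by $\alpha\phi^Tq\le\alpha\phi^Tr$. After $t$ draws, exchanges have begun in at most $t/\tau$ rounds. Hence
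\[
\|b-Ax\|_2\ge(1-\alpha)^{t/\tau}\phi^Tb\ge e^{-2\alpha t/\tau}\phi^Tb .\qedhere
\]
\end{proof}

If $A$ is irreducible and $b\neq0$, then $\phi^Tb>0$. The delay term of Theorem~\ref{thm:async} then has the right order as $\varepsilon\to0$, on each such system.

\begin{remark}[Linear speedup on the model problem]
Take the five-point Laplacian on a square grid with $n$ unknowns, scaled to unit diagonal, and $b=\sin(\pi x_1)\sin(\pi x_2)$. Then $Ab=\alpha b$, $0\le b\le\one$ and $\|b\|_2^2\ge n/4$. If $\|\rho(y)\|_2\le\|b\|_2/2$, then $\alpha\,b^Ty\ge n/8$. Since $h_k(0)\le1$, Lemma~\ref{lem:speed} and~\eqref{eq:displacement} give $b^Ty\le6m$ for a schedule of length $m$. Thus $\OPT_2(\varepsilon)\ge n/(48\alpha)$ for $\varepsilon\le\|b\|_2/2$. The bound of Theorem~\ref{thm:async} is therefore $O(\OPT_2(\varepsilon))$ for all delays $\tau\le n/\ln(\|b\|_2/\varepsilon)$.
\end{remark}

\subsection{Limitations}

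The constants are large, and we have not tried to optimize them. Theorems~\ref{thm:main} and~\ref{thm:async} allow a constant factor in the tolerance as well as in the work. They concern the first time the tolerance is met, and the residual norm need not decrease monotonically afterwards.

Work is counted in relaxations, as in~\cite{coleman}, so the costs of sampling and of updating the residual are not included. The benchmark covers every order and every under-relaxation. It does not cover over-relaxation, Krylov methods or multigrid.

We prove no positive result for $\ell\le1$, or for positive definite matrices whose comparison matrix is not positive definite. The asynchronous theorem is proved only for $\ell=2$ and $v=\one$.

\section{Discussion and Conclusion}
\label{sec:conclusion}

For diagonally dominant M-matrices with nonnegative data, residual-weighted sampling obtains all of the gain that any choice of order can provide, up to constant factors in work and tolerance. No hypothesis on the concentration of the residual is needed. The exponent should be that of the norm in the stopping test. For the usual Euclidean test this singles out $\ell=2$, and making the rule greedier can cost an unbounded factor.

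Under asynchrony, the atomic exchange gives a rigorous form of the damping conjectured in~\cite{coleman}. Lemma~\ref{lem:window} shows that badly stale views and heavy collisions can occur only while the energy is falling at a rate comparable to that of a full Jacobi sweep. This is why the delay enters the bound additively and places no restriction on the step size.

It would be useful to find constants of practical size, to settle the endpoint $\ell=1$, and to extend the asynchronous theorem to other exponents. A broader question is whether some sampling rule competes with the best over-relaxed schedules, for which the monotonicity used here is no longer available.

\end{document}
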